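# Bayesian Quantification with Weak Black-Box Classifiers: The Exact Rate of the Posterior Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziegler and Czyż (2023) proved that the *maximum a posteriori* (MAP) estimate in their discrete quantification model is consistent when the matrix $P(C\mid Y)$ is fixed, positive, and of full rank. We prove a finite-sample inequality for the same estimate which holds for every such matrix, whatever its rank, its zero pattern, or its number $K$ of outputs. For a flat prior, a fixed number of classes, and balanced outputs with $K\lesssim n$, the error is at most of order
$$\frac1{\sigma\sqrt n}+\frac{\sqrt K}{\sigma^2n}+\frac{K^2}{\sigma^2n^2},$$
where $n$ is the smaller sample size and $\sigma$ is a weighted smallest singular value. All three terms are attained already with two classes, and no estimator can avoid the first two. We also find a regime in which the MAP estimate is consistent, while the black-box shift estimator and the posterior distribution itself converge to a wrong value.

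## 1 Introduction

Consider a clinic that wants to know what fraction of its patients carry each of two strains of a virus (label $Y$). Sequencing is expensive, so most patients only answer a questionnaire, which places them in one of $K$ symptom profiles (output $C$). A sequenced cohort from an earlier season is also available. If the strains have changed in prevalence but not in their symptoms, the current prevalence can be estimated from the two data sets. This task is called quantification under prior probability shift.

Ziegler and Czyż (2023) treat the prevalence and $P(C\mid Y)$ as joint unknowns of a Bayesian model. Their main theorem says that the MAP estimate is consistent if the true parameters are interior and $P(C\mid Y)$ has full rank. This tells the clinic little. The strains cause similar symptoms, so the matrix is nearly singular, and each profile is seen only a limited number of times.

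Existing finite-sample bounds do not resolve the matter. With signal strength $\sigma$ and $K$ equally likely outputs, the bound of Dussap et al. (2023) for least-squares estimators tends to zero only if $\sigma^2n\gg K$. We show that the MAP estimate needs much less.

Our contributions are:

1. We prove a finite-sample inequality for the MAP estimate with no assumption on $P(C\mid Y)$, on $K$, or on the ratio of the two sample sizes (Theorem 2.1).
2. We prove matching lower bounds for two classes and balanced outputs. For $K$ up to a constant fraction of $n$, the flat-prior MAP estimate is uniformly consistent *if and only if* $\sigma^2n\gg\sqrt K+K^2/n$. For $K\le n^{2/3}$ it is minimax rate-optimal, however weak the classifier (Corollary 3.2).
3. We show that the posterior distribution and the black-box shift estimator can both converge to the *labeled* class proportions when $\sigma^2n\ll K$ (Theorem 3.3). Our guarantee for the mode therefore cannot follow from posterior contraction. Maximizing over $P(C\mid Y)$, instead of integrating it out, restores contraction (Proposition 3.4).

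## 2 Quantification without a Rank Condition

### 2.1 The Discrete Model

There are $L\ge2$ classes and $K$ outputs. The parameter is $\theta=(\pi,p,\varphi)$. Here $\pi$ and $p$ are the class prevalences in the labeled and unlabeled populations ($p$ is called $\pi'$ by Ziegler and Czyż), and $\varphi_{lk}=P(C=k\mid Y=l)$. All simplices are closed, and stars denote true values.

The labeled sample has size $N$. It contains $N_l$ points of class $l$, of which $F_{lk}$ have output $k$. We give the unlabeled sample the index $0$: it has size $N_0=N'$, counts $F_{0k}$, and output distribution $\varphi^*_{0:}=q:=(\varphi^*)^Tp^*$. The log-likelihood is
$$\ell(\theta)=\sum_lN_l\log\pi_l+\sum_{l,k}F_{lk}\log\varphi_{lk}+\sum_kF_{0k}\log(\varphi^Tp)_k .$$

We condition on the class sizes, so the vectors $F_{s:}\sim\mathrm{Multinomial}(N_s,\varphi^*_{s:})$, $s=0,\dots,L$, are independent. Our only further assumption is that, for some $\rho>0$,
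$$p^*_l\ge\rho\quad\text{and}\quad N_l\ge\rho N\qquad(l=1,\dots,L).\tag{1}$$
If the labels are sampled with $\pi^*_l\ge2\rho$, Chernoff's bound gives the second condition with probability at least $1-Le^{-\rho N/4}$. Throughout, $c,C>0$ are constants depending only on $L$ and $\rho$, whose values may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

The prior enters only through the *likelihood deficit* $\Lambda(\theta)=\max\ell-\ell(\theta)$. If $\hat\theta$ is a MAP estimate for a prior density $\Pi$ and $\theta_{\rm ML}$ maximizes $\ell$, then
$$\Lambda(\hat\theta)\le\log\frac{\Pi(\hat\theta)}{\Pi(\theta_{\rm ML})}\le\log\frac{\sup\Pi}{\inf\Pi}.\tag{2}$$
For the flat Dirichlet prior, $\Lambda(\hat\theta)=0$.

### 2.2 Separating the Outputs

Let $d(y,x)=y\log(y/x)-y+x$, with $d(0,x)=x$ and $d(y,0)=\infty$ for $y>0$. For $p\in[0,\infty)^L$ define
$$h_k(p)=\inf\Big\{\sum_{s=0}^Ld(F_{sk},N_sx_s):\ x\in[0,\infty)^{L+1},\ x_0=\sum_{l=1}^Lp_lx_l\Big\},\qquad G=\sum_kh_k .$$
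Each $h_k$ depends only on the counts of output $k$. In Appendix A we show that every $\theta=(\pi,p,\varphi)$ satisfies
$$G(p)\le\inf G+\Lambda(\theta).\tag{3}$$

### 2.3 Finite-Sample Guarantees

Put $n=\min(N,N')$ and $m_k=nq_k$. Outputs with $q_k=0$ never occur and are omitted from the sums below. Define
$$S(p)=n\sum_k\frac{\big(((\varphi^*)^Tp)_k-q_k\big)^2}{q_k},\qquad\sigma^2=\min_{\|u\|=1}\sum_k\frac{((\varphi^*)^Tu)_k^2}{q_k}.$$
Then $S(p)\ge n\sigma^2\|p-p^*\|^2$, and $\sigma>0$ exactly when $\varphi^*$ has rank $L$. The cost of not knowing $\varphi^*$ is measured by
$$R=1+\sqrt{K_n}+B,\qquad K_n=\#\{k:m_k\ge1\},\qquad B=\sum_{m_k\ge1}\frac1{m_k}+\sum_{m_k<1}m_k\log\frac e{m_k}.$$
We always have $B\le K$. If $q_k\ge1/(2K)$ for all $k$ and $K\le n/2$, then $B\le2K^2/n$. Appendix B proves the following.

**Theorem 2.1.** *Assume (1), and let $K$, $N$, $N'$ and $\varphi^*$ be arbitrary. There is a random variable $W\ge1$ with $\mathbb EW\le C$ such that, simultaneously for all $\theta=(\pi,p,\varphi)$,*
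$$S(p)\le C\big(\Lambda(\theta)+W^2+WR\,\|p-p^*\|\big).\tag{4}$$
*In particular, if $\sigma>0$,*
$$\|p-p^*\|\le C\Big(\frac{W+\sqrt{\Lambda(\theta)}}{\sigma\sqrt n}+\frac{WR}{\sigma^2n}\Big).\tag{5}$$
*Moreover, with $\bar\pi_l=N_l/N$,*
$$N\|\pi-\bar\pi\|_1^2\le2\Lambda(\theta),\qquad N\max_l\|\varphi_{l:}-\varphi^*_{l:}\|_1^2\le C\big(\Lambda(\theta)+WK\big).\tag{6}$$

By Markov's inequality, $W\le C/\delta$ with probability at least $1-\delta$.

**Fixed parameters.** Take the setting of Ziegler and Czyż with a bounded prior density. (Some such condition is needed: a Dirichlet$(1/2)$ prior on $p$ makes the posterior density unbounded.) Theorem 2.1 first shows that $\theta_{\rm ML}$ is consistent. Then (2) gives $\Lambda(\hat\theta)=O_P(1)$, and hence $\hat\theta-\theta^*=O_P(n^{-1/2})$. This is their theorem with a rate.

**Deficient rank.** Inequality (4) remains informative when $\sigma=0$. For $f\in\mathbb R^K$, the Cauchy–Schwarz inequality gives
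$$\big|(\varphi^*f)\cdot(\hat p-p^*)\big|^2\le C\,\frac{\Lambda(\hat\theta)+W^2R}{n}\sum_kq_kf_k^2 .$$
Thus the identifiable linear combinations of prevalences are recovered without knowing which ones they are.

**Why $R$ can be much smaller than $K$.** Fitting $\varphi$ leaves a noise contribution in every $h_k(p)$. If its mean varied with $p$ at order one, the criterion $G$ would be distorted at order $K$. Identity (9) below shows that the leading term of this mean is exactly $1/2$, even at values of $p$ which do not fit output $k$. Only fluctuations of total size $\sqrt{K_n}$ and second-order terms of total size $B$ remain.

## 3 Nearly Non-Identifiable Models

In this section, except in Proposition 3.4, we take $L=2$, $N_1=N_2=N'=n$ and the flat prior. Given a probability vector $w$, signs $z_k=\pm1$ with $\sum_kw_kz_k=0$, and $0<\tau\le1/2$, consider
$$\varphi^*_{1k}=w_k(1+\tau z_k),\qquad\varphi^*_{2k}=w_k(1-\tau z_k).\tag{7}$$
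Since $q_k\le2w_k$, this model has $\sigma\ge\tau$.

### 3.1 The Exact Rate

Let $\mathcal P(K,\tau)$ be the set of all $(p^*,\varphi^*)$ with $p^*_l\ge1/4$, $q_k\ge1/(2K)$ and $\sigma\ge\tau$. The next two results are proved in Appendix C.

**Theorem 3.1.** *There are absolute constants $c>0$ and $M\ge2$ with the following properties.*

*(a) Let $K$ be even and $\tau\le1/2$. For every estimator $\tilde p$ there is a point of $\mathcal P(K,\tau)$ at which, with probability at least $1/4$,*
$$\|\tilde p-p^*\|\ge c\min\Big\{1,\ \frac1{\tau\sqrt n}+\frac{\sqrt K}{\tau^2n}\Big\}.$$

*(b) In model (7), let $p^*=(1/4,3/4)$, $\tau\le1/M$, $\min_knw_k\ge M$ and $B\ge M(\tau\sqrt n+\sqrt K)$. With probability at least $3/4$, every MAP estimate satisfies $\|\hat p-p^*\|\ge c\min\{1,B/(\tau^2n)\}$.*

**Corollary 3.2.** *For even $K\le n/M$ and $\tau\le1/M$, up to absolute constants,*
$$\sup_{\mathcal P(K,\tau)}\mathbb E\|\hat p-p^*\|\asymp\min\Big\{1,\ \frac1{\tau\sqrt n}+\frac{\sqrt K}{\tau^2n}+\frac{K^2}{\tau^2n^2}\Big\}.$$
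*In this range the MAP estimate is uniformly consistent if and only if $\tau^2n/(\sqrt K+K^2/n)\to\infty$, and it is minimax rate-optimal whenever $K\le n^{2/3}$.*

### 3.2 The Mode and the Posterior

For $K>L$, the black-box shift estimator computed with a left inverse minimizes $\|F_{0:}-u_1F_{1:}-u_2F_{2:}\|$ over $u$. The next two results are proved in Appendix D.

**Theorem 3.3.** *In model (7) with $w_k=1/K$ and any $p^*$, let $K\to\infty$, $K/n\to0$ and $\tau^2n/K\to0$. For every $\varepsilon>0$, the posterior probability of $\|p-(\frac12,\frac12)\|>\varepsilon$ tends to zero in probability. The black-box shift estimator, with or without the simplex constraint, also converges in probability to $(\frac12,\frac12)$.*

For example, let $K\asymp n^{2/3}$, $\tau=n^{-1/4}$ and $p^*=(1/4,3/4)$. The $p$-component of the joint posterior mode converges to $p^*$ at the minimax rate $n^{-1/6}$, while the posterior mass gathers at $(1/2,1/2)$.

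The failure comes from integrating over $\varphi$. Let $Q$ be the distribution on the simplex with density proportional to $e^{-G(p)}$. It contracts at the rate of the mode.

**Proposition 3.4.** *In the general setting of Theorem 2.1, for all $t\ge0$,*
$$Q\big\{p:\ S(p)>C(t+W^2+WR\|p-p^*\|)\big\}\le Ce^{-t}.$$

## 4 Connections to Prior Work

The model and the MAP estimate are those of Ziegler and Czyż (2023). Fiksel et al. (2022) prove consistency, asymptotic normality and posterior concentration for a generalized Bayesian version with one output per class. Kimura (2025) gives a parametric contraction rate for a graph-smoothed version with a fixed invertible matrix.

Error bounds for moment estimators go back to Lipton et al. (2018) and Vaz et al. (2019). Liu et al. (2026) prove asymptotic normality of least squares with a fixed number of test functions. The closest finite-sample result we know is due to Dussap et al. (2023). For two classes and one-hot features their bound has order $(n\Delta)^{-1/2}$, where $\Delta=\frac12\|F_{1:}/N_1-F_{2:}/N_2\|^2$. In model (7) with uniform $w$ we have $\mathbb E\Delta\le2\tau^2/K+1/n$. For fixed $\tau$ and $K=n^{2/3}$ their bound is thus of order $n^{-1/6}$, whereas (5) gives $n^{-1/2}$. The likelihood bounds of Garg et al. (2020) and Bing et al. (2022) concern plug-in estimators and include the error of the plugged-in predictor or components.

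Joint likelihood estimation of mixture proportions was studied by Hall and Titterington (1984) and, as empirical likelihood, by Qin (1999). The cancellation we exploit is a relative of the finding of Newey and Smith (2004) that the leading bias of empirical likelihood need not grow with the number of moment conditions. Where the constraint holds exactly, our coefficient $A$ in (10) is a form of the Bartlett factor of DiCiccio et al. (1991).

The contrast between $\sqrt K$ and $K$ is familiar from linear regression with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022), as is the danger of flat priors (Chamberlain and Imbens, 1996). Newey and Windmeijer (2009) give an asymptotic theory of generalized empirical likelihood with a slowly growing number of weak moments. Schur et al. (2026) study the related problem of unpaired data with many instruments. Theorem 2.1 differs from these results in being non-asymptotic, with no growth or identification condition, and in covering outputs that are observed rarely or never.

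Our proofs use the multinomial–Poisson transformation (Baker, 1994) and the paired perturbations of Paninski (2008). The distribution $Q$ is a version of the profile sampler of Lee et al. (2005).

## 5 Discussion

Theorem 2.1 replaces the full-rank condition by a comparison between $\sigma^2n$ and $R$, and Section 3 shows that this comparison cannot be improved in general.

The results have limits. We do not track the dependence on $L$ and $\rho$, and the lower bounds are for two classes. The guarantees concern global maximizers, or points with a small deficit. For a non-flat prior on $\varphi$, the deficit may grow with $K$. Proposition 3.4 gives contraction but makes no claim about coverage.

### 5.1 Societal Impact

Prevalence estimates inform health policy, where a narrow credible interval may be read as strong evidence. By Theorem 3.3, a weak classifier with many outputs can produce a narrow interval suggesting that prevalence has not changed. A large gap between the posterior and its joint mode should be treated as a warning.

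## References

- Baker (1994). The multinomial-Poisson transformation. *The Statistician*.
- Bing, Bunea, Strimas-Mackey, Wegkamp (2022). Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. arXiv:2107.05766.
- Chamberlain, Imbens (1996). Hierarchical Bayes models with many instrumental variables. NBER technical working paper.
- Chao, Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica*.
- DiCiccio, Hall, Romano (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.*
- Dussap, Blanchard, Chérief-Abdellatif (2023). Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376.
- Fiksel, Datta, Amouzou, Zeger (2022). Generalized Bayes quantification learning under dataset shift. arXiv:2001.05360.
- Garg, Wu, Balakrishnan, Lipton (2020). A unified view of label shift estimation. *NeurIPS*.
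- Hall, Titterington (1984). Efficient nonparametric estimation of mixture proportions. *JRSS B*.
- Kimura (2025). Graph-smoothed Bayesian black-box shift estimator and its information geometry. arXiv:2505.16251.
- Lee, Kosorok, Fine (2005). The profile sampler. *JASA*.
- Lipton, Wang, Smola (2018). Detecting and correcting for label shift with black box predictors. *ICML*.
- Liu, Wang, Han (2026). Domain adaptation under label shift with unobserved target responses: a sieve density ratio weighting approach. arXiv:2612.24489.
- Mikusheva, Sun (2022). Inference with many weak instruments. *Rev. Econ. Stud.*
- Newey, Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*.
- Newey, Windmeijer (2009). Generalized method of moments with many weak moment conditions. *Econometrica*.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
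- Qin (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. *Ann. Statist.*
- Schur, Pfister, Ding, Mukherjee, Peters (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
- Vaz, Izbicki, Stern (2019). Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*.
- Ziegler, Czyż (2023). Bayesian quantification with black-box estimators. arXiv:2302.09159.

## Appendix A: Derivation of the Separated Criterion

For $p\in[0,\infty)^L$ and $x\in[0,\infty)^{L\times K}$, put $x_{0:}=x^Tp$ and $D(p,x)=\sum_{s,k}d(F_{sk},N_sx_{sk})$. Then $G(p)=\inf_xD(p,x)$. Up to an additive constant,
$$-\ell(\theta)=N\,\mathrm{KL}(\bar\pi\|\pi)+D(p,\varphi).$$

If $D(p,x)<\infty$, the row sums $t_s=\sum_kx_{sk}$ are positive. The vectors $\varphi^\circ_{l:}=x_{l:}/t_l$ and $p^\circ=(p_lt_l/t_0)_l$ are probability vectors, and
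$$D(p,x)=D(p^\circ,\varphi^\circ)+\sum_sN_s(t_s-1-\log t_s)\ge D(p^\circ,\varphi^\circ).$$
Dropping the normalization constraints therefore does not change the minimum of $D$. Hence
$$\Lambda(\theta)=N\,\mathrm{KL}(\bar\pi\|\pi)+D(p,\varphi)-\inf G,\tag{8}$$
which implies (3).

## Appendix B: Proof of the Finite-Sample Guarantee

We begin with three lemmas. The first handles the dependence between outputs. Write $\mathcal Q=[0,2]^L$.

**Lemma B.1.** *If $X_k$ is a real function of $(F_{0k},\dots,F_{Lk})$, then $\operatorname{Var}\sum_kX_k\le2\sum_k\operatorname{Var}X_k$. If in addition $c_k$ are deterministic smooth functions on $\mathcal Q$ whose derivatives of orders $0,\dots,L+1$ are bounded by $C$, then*
$$\mathbb E\Big\|\sum_kc_k(\cdot)(X_k-\mathbb EX_k)\Big\|_{C^1(\mathcal Q)}^2\le C\sum_k\operatorname{Var}X_k .$$

*Proof.* Let $e_{ik}$ be the standardized indicator that observation $i$ has output $k$, or zero if this indicator is constant. Let $\Gamma_i=(\mathbb Ee_{ik}e_{ik'})_{k,k'}$. Under a distribution $(r_k)$, any function $f$ has variance
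$$\tfrac12\sum_{j\ne k}r_jr_k(f_j-f_k)^2\le2\sum_kr_k(1-r_k)f_k^2.$$
Thus $0\preceq\Gamma_i\preceq2I$, and the diagonal entries of $\Gamma_i$ are at most one.

Expand $X_k-\mathbb EX_k=\sum_{J\ne\emptyset}x_{k,J}\prod_{i\in J}e_{ik}$, with $\sum_Jx_{k,J}^2=\operatorname{Var}X_k$. By independence, terms with different $J$ are orthogonal. For fixed $J$, the Gram matrix of the products is the entrywise product of the $\Gamma_i$, $i\in J$. It is at most $2I$, because Schur's product theorem gives $\Gamma_i\circ H\preceq2I\circ H\preceq2I$ for any $H\succeq0$ with diagonal entries at most one. This proves the first claim.

For the second, apply the first to each derivative of order at most $L+1$, integrate over $\mathcal Q$, and use the Sobolev inequality $\|f\|^2_{C^1(\mathcal Q)}\le C\sum_{|\alpha|\le L+1}\|\partial^\alpha f\|^2_{L^2(\mathcal Q)}$. ∎

We now rescale a single output, dropping the index $k$ when convenient. Put
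$$\epsilon_s=\frac n{N_s},\qquad y_s=\frac{\epsilon_sF_{sk}}m,\qquad y^*_s=\mathbb Ey_s=\frac{\varphi^*_{sk}}{q_k},\qquad a=(1,-p_1,\dots,-p_L).$$
By (1), $y^*_0=1$ and $y_s^*,\epsilon_s\le1/\rho$. Also, **either $\epsilon_0=1$, or $\epsilon_l\ge1$ for all $l\ge1$**. Homogeneity of $d$ gives $h_k(p)=m\Psi(y,p)$, where
$$\Psi(y,p)=\inf\Big\{\sum_s\frac{d(y_s,x_s)}{\epsilon_s}:\ x\ge0,\ a\cdot x=0\Big\}.$$

Write $g=a\cdot y$, $\partial_s=\partial/\partial y_s$, and $|\cdot|$ for the $\ell_1$ norm. Let $\eta=\rho^2/(600L)$. Call $(y,p)\in[0,2/\rho]^{L+1}\times\mathcal Q$ *regular* if $y_0\ge1/2$ and $|g|\le2\eta$. Call a function *uniformly smooth* if each of its derivatives, including the one of order zero, is bounded in terms of its order, $L$ and $\rho$ alone.

**Lemma B.2.**

*(a) On $[0,2/\rho]^{L+1}\times\mathcal Q$ we have $\Psi\ge cg^2$.*

*(b) On the regular set, $\Psi$ is uniformly smooth, $\Psi\le Cg^2$, and $\nabla_y\Psi=g\,\nu$ with $\nu$ uniformly smooth. Furthermore,*
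$$\sum_s\epsilon_sy_s\,\partial_s^2\Psi=1,\tag{9}$$
$$\frac16\sum_s\epsilon_s^2y_s\,\partial_s^3\Psi+\frac18\sum_{s,t}\epsilon_s\epsilon_ty_sy_t\,\partial_s^2\partial_t^2\Psi=A:=\frac{\kappa_4}{4\kappa_2^2}-\frac{\kappa_3^2}{6\kappa_2^3}.\tag{10}$$
*Here $\kappa_j=\sum_s\epsilon_s^{j-1}y_sb_s^j$ and $b_s=a_s/(1+\lambda\epsilon_sa_s)$. The functions $\lambda$ and $A$ are uniformly smooth, and $\lambda=0$ when $g=0$.*

*(c) For every $y\ge0$, the function $\Psi(y,\cdot)$ is $C|y|$-Lipschitz on $[\rho/2,2]^L$.*

*Proof.* (a) For $|t|\le\rho/4$ we have $|t\epsilon_sa_s|\le1/2$. The minimum of $d(y_s,x_s)/\epsilon_s+ta_sx_s$ is attained at $x_s=y_s/(1+t\epsilon_sa_s)$. Summing these minima gives
$$\Psi\ge f(t):=\sum_s\frac{y_s}{\epsilon_s}\log(1+t\epsilon_sa_s).$$
Equality holds if $f'(t)=0$, since the minimizers then satisfy $a\cdot x=0$. Let $v=\sum_s\epsilon_sa_s^2y_s\le C$. As $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $f(t)\ge tg-t^2v$. Take $t=cg$ with $c$ small.

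(b) At a regular point, $\sum_lp_ly_l\ge1/4$. The alternative in bold and the Cauchy–Schwarz inequality give
$$v\ge\min\Big\{y_0,\sum_lp_l^2y_l\Big\}\ge\frac\rho{32L}.$$
For $|t|\le\rho/4$ we have $4v/9\le-f''(t)\le4v$, and $f'(0)=g$. By the choice of $\eta$, the function $f'$ has a unique zero $\lambda$ in the interior of this interval. Hence $\Psi=f(\lambda)\le Cg^2$.

The equation for $\lambda$ is $\sum_sy_sb_s=0$. Implicit differentiation produces only the denominators $\kappa_2=-f''(\lambda)\ge c$ and $1+\lambda\epsilon_sa_s\ge1/2$, so $\lambda$ and $A$ are uniformly smooth. We also have
$$\Psi=\sum_sy_s\partial_s\Psi,\qquad\partial_s\Psi=\lambda a_s\int_0^1\frac{du}{1+u\lambda\epsilon_sa_s},\qquad\lambda=\frac g{\sum_s\epsilon_sa_sb_sy_s},$$
and the last denominator is at least $2v/3$. This proves the claims about $\Psi$ and $\nu$.

Next, $\partial_s\lambda=b_s/\kappa_2$, so $\partial_s^2\Psi=b_s^2/\kappa_2$. This is (9). Using $\partial_sb_s=-\epsilon_sb_s^3/\kappa_2$ and $\partial_s\kappa_2=\epsilon_sb_s^2-2\kappa_3b_s/\kappa_2$, we get
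$$\sum_s\epsilon_s^2y_s\partial_s^3\Psi=-\frac{3\kappa_4}{\kappa_2^2}+\frac{2\kappa_3^2}{\kappa_2^3}=-12A.$$
Applying $\sum_t\epsilon_ty_t\partial_t^2$ to (9) shows that the double sum in (10) equals $-2\sum_s\epsilon_s^2y_s\partial_s^3\Psi=24A$. This proves (10).

(c) Let $x$ be a minimizer at $p$, which exists by coercivity and lower semicontinuity. Then $x_0\le\max\{y_0,\sum_lp_ly_l\}$. Otherwise some $x_l$ would exceed $y_l$, and lowering it would reduce both the $l$th and the $0$th term. Hence $|x|\le C|y|$.

Now take another point $\tilde p$. If $\epsilon_0=1$, replace $x_0$ by $\sum_l\tilde p_lx_l$. Otherwise replace each $x_l$ by $x_lp_l/\tilde p_l$. The result is feasible at $\tilde p$. Only coordinates with $\epsilon_s\ge1$ have changed, each by a factor $u$ with $|u-1|+|\log u|\le C\|p-\tilde p\|$. Such a change adds $(u-1)x_s-y_s\log u$ to $d(y_s,x_s)$. The claim follows by symmetry in $p$ and $\tilde p$. ∎

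**Lemma B.3.** *We have $\mathbb Eh_k(p^*)^2\le C$. If $m<1$, then $\mathbb Eh_k(p^*)\le Cm\log(e/m)$.*

*Proof.* The true column of $\varphi^*$ is feasible, so $h_k(p^*)\le\sum_sd(F_{sk},\mathbb EF_{sk})$. For binomial $F$, Chernoff's bound gives $P(d(F,\mathbb EF)\ge t)\le2e^{-t}$. This proves the first claim.

Let $m<1$. We have $d(y_s,y_s+\epsilon_s)\le\epsilon_s$. Since $y_s\ge\epsilon_sF_{sk}$ and $\mathbb E(1+F)^{-1}\le1/\mathbb EF$ for binomial $F$, we also have $\mathbb E(y_s+\epsilon_s)^{-1}\le1/(my_s^*)$.

Suppose $u>0$ is independent of $y_s$, with $\mathbb Eu\le C$ and $\mathbb Eu^{-1}\le C/m$. Two applications of Jensen's inequality give
$$\mathbb E\,d(y_s,uy_s^*)\le y_s^*\log\Big(1+\frac{\epsilon_s}{my_s^*}\Big)+y_s^*\big(\mathbb Eu+\log\mathbb Eu^{-1}\big)\le C\log\frac em ,$$
where the left side is zero if $y_s^*=0$.

If all $\epsilon_l\ge1$, use the feasible point $x=uy^*$ with $u=y_0+\epsilon_0$. If $\epsilon_0=1$, use $x_l=y_l+\epsilon_l$ and $x_0=u=\sum_lp_l^*x_l$. In this case $\mathbb Eu^{-1}\le1/(\rho m)$, because some $y_l^*\ge1$. Both choices give $\mathbb E\Psi(y,p^*)\le C\log(e/m)$. ∎

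These lemmas yield the following description of $G$. Let $\mathcal K=\{k:m_k\ge1\}$, $g_k(p)=a\cdot y_k^*$ and $A_k(p)=A(y_k^*,p)$, where $y_k^*$ is the vector $y^*$ of output $k$. Note that $S(p)=\sum_km_kg_k(p)^2$ and $|g_k(p)|\le\sqrt L\|p-p^*\|/\rho$. Put $r=\rho\eta/(2\sqrt L)$ and
$$B'=\sum_{k\in\mathcal K}m_k^{-3/2}+\sum_{k\notin\mathcal K}m_k\le B.$$

**Proposition B.4.** *There is $W\ge1$ with $\mathbb EW\le C$ such that, whenever $\|p-p^*\|\le r$,*
$$\Big|G(p)-G(p^*)-\sum_{k\in\mathcal K}\Big[m_k\Psi(y_k^*,p)+\frac{A_k(p)-A_k(p^*)}{m_k}\Big]\Big|\le W\sqrt{S(p)}+W\big(1+\sqrt{K_n}+B'\big)\|p-p^*\|,\tag{11}$$
*and, for all $p\in\mathcal Q$,*
$$G(p)-G(p^*)\ge cS(p)-W\sqrt{S(p)}-WR\|p-p^*\|.\tag{12}$$

*Proof.* We approximate each $h_k$, $k\in\mathcal K$, by a Taylor polynomial. The four steps treat its mean, its fluctuations, and the remainder near and away from $p^*$. The variable $W$ is enlarged finitely many times.

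*Step 1: the mean.* Let $k\in\mathcal K$ and $\xi=y-y^*$. The $\xi_s$ are independent and centered. Their second and third cumulants are
$$\frac{\epsilon_sy_s^*(1-\varphi^*_{sk})}m\qquad\text{and}\qquad\frac{\epsilon_s^2y_s^*(1-\varphi^*_{sk})(1-2\varphi^*_{sk})}{m^2},$$
and their fourth cumulants are $O(m^{-3})$. The binomial moment bound $\mathbb E|F-\mathbb EF|^j\le C\big((\mathbb EF)^{j/2}+\mathbb EF\big)$ gives $\mathbb E|\xi|^j\le Cm^{-j/2}$ for $2\le j\le8$.

Where $|g_k(p)|\le\eta$, define
$$T_k(p)=m\sum_{|\alpha|\le4}\partial_y^\alpha\Psi(y^*,p)\,\frac{\xi^\alpha}{\alpha!}.$$
By (9), (10) and $\varphi^*_{sk}\le q_k/\rho$,
$$\mathbb ET_k(p)=m\Psi(y^*,p)+\frac12+\frac{A_k(p)}m+\delta_k(p),\qquad|\delta_k|+\|\nabla\delta_k\|\le C(q_k+m^{-2}).\tag{13}$$

*Step 2: the fluctuations.* Fix a smooth $\omega:\mathbb R\to[0,1]$ which equals one on $[-\eta/2,\eta/2]$ and is supported in $(-\eta,\eta)$. Put $\omega_k=\omega\circ g_k$ and $X=\sum_{k\in\mathcal K}\omega_k(T_k-\mathbb ET_k)$. All coefficients of $X$ are uniformly smooth on $\mathcal Q$.

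For $2\le|\alpha|\le4$ we have $\operatorname{Var}(m\xi^\alpha)\le C$. By Lemma B.1, the corresponding part of $X$ has $C^1$ norm at most $W\sqrt{K_n}$.

For the linear part, note that the vectors $(\sqrt{m_k}\,g_k(p))_{k\in\mathcal K}$ lie in a fixed subspace of dimension at most $L$. Let $e^{(j)}$ be an orthonormal basis of it. The coordinates $t_j(p)$ in this basis satisfy $\sum_jt_j(p)^2\le S(p)$. The linear part of $X$ equals
$$\sum_jt_j(p)\sum_{k\in\mathcal K}\omega_k(p)\,\nu(y_k^*,p)\cdot e^{(j)}_k\sqrt{m_k}\,\xi_k .$$
By Lemma B.1, the supremum over $p$ of the absolute value of each inner sum has bounded mean. Therefore
$$|X(p)-X(p^*)|\le W\sqrt{S(p)}+W\sqrt{K_n}\,\|p-p^*\|\qquad(p\in\mathcal Q).\tag{14}$$

*Step 3: points near $p^*$.* The ball $\|p-p^*\|\le r$ lies in $[\rho/2,2]^L$, and $\omega_k=1$ on it. For $k\in\mathcal K$, we claim that $h_k-T_k$ is $Cm|\xi|^5$-Lipschitz on this ball.

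If $|\xi|\le\eta/2$, the segment from $y^*$ to $y$ is regular, and the claim is Taylor's theorem for $\nabla_p\Psi$. If $|\xi|>\eta/2$, then $h_k$ (by Lemma B.2(c)) and $T_k$ each have Lipschitz constant at most $Cm(1+|\xi|^4)\le Cm|\xi|^5$.

For $k\notin\mathcal K$, the function $h_k$ is $Cm|y|$-Lipschitz. The expected sum of all these Lipschitz constants is at most $CB'$. Together with (13), (14) and $\Psi(y^*,p^*)=0$, this proves (11).

Inequality (12) on the ball follows from (11), Lemma B.2(a), the bound $\|\nabla A_k\|\le C$, and $\sum_{k\notin\mathcal K}m_kg_k^2\le CB\|p-p^*\|$.

*Step 4: points away from $p^*$.* Let $k\in\mathcal K$ and $p\in\mathcal Q$. We use two lower bounds.

- If $|g_k(p)|\le\eta$, then $h_k(p)\ge T_k(p)-Cm|\xi|^5$. For $|\xi|\le\eta/2$ this is Taylor's theorem. Otherwise it follows from $h_k\ge0$.
- If $|g_k(p)|\ge\eta/2$, then $h_k(p)\ge cm-Cm|\xi|^5$. For $|\xi|\le\eta/8$ we have $|a\cdot y|\ge\eta/4$, and Lemma B.2(a) applies. Otherwise it follows from $h_k\ge0$.

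In the second bound use $cm\ge\frac12+\frac{cm}2-\frac1{8cm}$ and $g_k^2\le C$. Combine the bounds with weights $\omega_k$ and $1-\omega_k$. By (13) and Lemma B.2(a),
$$h_k(p)\ge\tfrac12+c\,mg_k(p)^2+\omega_k(p)(T_k-\mathbb ET_k)(p)-C\big(m|\xi|^5+m^{-1}+q_k\big).$$
At the true value, Taylor's theorem and (13) give
$$h_k(p^*)\le\tfrac12+(T_k-\mathbb ET_k)(p^*)+C\big(m|\xi|^5+m^{-1}+q_k\big)+h_k(p^*)\mathbf 1\{|\xi|>\eta/2\}.$$
The last term has mean at most $C/m$, by Lemma B.3, the Cauchy–Schwarz inequality and $\mathbb E|\xi|^4\le Cm^{-2}$. For $k\notin\mathcal K$, use $h_k(p)\ge0\ge mg_k(p)^2-Cm$ and Lemma B.3.

On subtracting and summing over $k$, the terms $\frac12$ cancel, and
$$G(p)-G(p^*)\ge cS(p)+X(p)-X(p^*)-V,$$
where $V\ge0$ does not depend on $p$ and $\mathbb EV\le C(1+B)$. Outside the ball we have $V\le V\|p-p^*\|/r$, so (14) gives (12). ∎

**Proof of Theorem 2.1.** By (3), the left side of (12) is at most $\Lambda(\theta)$. Since $W\sqrt S\le cS/2+W^2/(2c)$, we obtain (4). Inserting $S(p)\ge n\sigma^2\|p-p^*\|^2$ and solving the quadratic inequality gives (5).

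By (8), $N\,\mathrm{KL}(\bar\pi\|\pi)\le\Lambda(\theta)$ and $D(p,\varphi)\le D(p^*,\varphi^*)+\Lambda(\theta)$. As $d(y,x)\le(y-x)^2/x$, we have $\mathbb ED(p^*,\varphi^*)\le(L+1)K$. Enlarge $W$ so that $D(p^*,\varphi^*)\le WK$. Pinsker's inequality and the triangle inequality through $F_{l:}/N_l$ now give (6). ∎

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 3.1(a).** In (7) take $w_k=1/K$ and $z_{2j-1}=-z_{2j}=\zeta_j$, where the $\zeta_j$ are independent fair signs. Let $p^*=(\frac{1+t}2,\frac{1-t}2)$ with $0\le t\le1/2$. Then $q_k=(1+t\tau z_k)/K$, and these parameters belong to $\mathcal P(K,\tau)$. Let $P_t$ be the law of the data averaged over the signs, and put $\alpha=n\tau^2/K$.

The labeled data have the same law under every $P_t$. Given these data, the signs are independent with means $\mu_j=\tanh(H_j\operatorname{artanh}\tau)$, where
$$H_j=F_{1,2j-1}-F_{1,2j}-F_{2,2j-1}+F_{2,2j}.$$
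As $H_j$ is an integer, $|\mu_j|\le\tau|H_j|$. Also $\mathbb EH_j^2\le4n/K+16n^2\tau^2/K^2$. Hence $\mathbb E\mu_j^2\le\min\{1,4\alpha+16\alpha^2\}\le8\alpha$.

Under $P_0$ the unlabeled data are uniform. Condition on the labeled data, let $\zeta'$ be a conditionally independent copy of $\zeta$, and put $\beta=2t^2\alpha$. The $\chi^2$ divergence between the conditional laws of the unlabeled data satisfies
$$1+\chi^2=\mathbb E_{\zeta,\zeta'}\Big(1+\frac{2t^2\tau^2}K\sum_j\zeta_j\zeta_j'\Big)^n\le\prod_j(\cosh\beta+\mu_j^2\sinh\beta).$$
The logarithm of the $j$th factor is at most $\min\{\beta,\beta^2/2+\beta\mu_j^2\}$. Therefore
$$\mathrm{KL}(P_t\|P_0)\le\mathbb E\log(1+\chi^2)\le t^2\min\{n\tau^2,\ 9n^2\tau^4/K\}.$$
Choose
$$t=\tfrac12\min\Big\{1,\ \max\Big\{\frac1{\tau\sqrt n},\frac{\sqrt K}{3\tau^2n}\Big\}\Big\}.$$
The divergence is then at most $1/4$, so the total variation distance is below $1/2$. Under one of $P_0$ and $P_t$, and hence for some choice of signs, any estimator errs by at least $t/(2\sqrt2)$ with probability at least $1/4$. ∎

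**Proof of Theorem 3.1(b).** Here all $\epsilon_s=1$. At $y=(1,1,1)$ and $p$ in the simplex we have $\lambda=0$. With $u=p_1p_2$,
$$\kappa_2=2(1-u),\qquad\kappa_3=3u,\qquad\kappa_4=2(1-u)^2,\qquad A=\frac18-\frac{3u^2}{16(1-u)^3}.$$
Let $p(t)=p^*+(t,-t)$. Since $du/dt=1/2$ at $t=0$, the derivative of $A$ along this line is negative there. We have $y_k^*=(1,1,1)+O(\tau)$. By continuity, there are absolute constants $\gamma>0$ and $0<r_1\le r/2$ such that, for large $M$,
$$-C\le\frac d{dt}A_k(p(t))\le-\gamma\qquad\text{for all }k\text{ and }|t|\le r_1.$$

All $m_k\ge M/2$, so $B=\sum_k1/m_k$ and $B'\le CM^{-1/2}B$. Also $S(p(t))\le8n\tau^2t^2$. The right side of (11) is therefore at most $CWM^{-1/2}B|t|$. For large $M$, it is at most $\gamma B|t|/2$ on an event of probability at least $3/4$.

On this event, $\Phi(t)=G(p(t))-G(p^*)$ satisfies, with an absolute constant $C_1$,
$$\Phi(t)\ge-C_1B|t|\quad(|t|\le r_1),\qquad\Phi(t)\le C_1n\tau^2t^2-\gamma Bt/2\quad(0\le t\le r_1).$$
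For $t_1=\min\{r_1,\gamma B/(4C_1n\tau^2)\}$ we get $\Phi(t_1)\le-\gamma Bt_1/4$. By (3), a MAP estimate $p(\hat t)$ minimizes $G$. Hence either $|\hat t|>r_1$ or $|\hat t|\ge\gamma t_1/(4C_1)$. ∎

**Proof of Corollary 3.2.** The upper bound follows from (5), $B\le2K^2/n$, and the boundedness of the simplex. For the lower bound take uniform $w$, so that $B\ge K^2/n$. If $K^2/n\ge M(\tau\sqrt n+\sqrt K)$, the third term of the rate dominates and part (b) applies. Otherwise that term is at most $M$ times the sum of the other two, and part (a) applies. Finally, $K^2/n\le\sqrt K$ when $K\le n^{2/3}$. ∎

## Appendix D: Proofs Concerning Posterior Distributions

**Proof of Theorem 3.3.** Put $m=n/K\to\infty$ and $Z_{sk}=(F_{sk}-m)/\sqrt m$. The coordinates of $Z_k=(Z_{0k},Z_{1k},Z_{2k})$ are independent. Uniformly in $k$, their means are $O(\tau\sqrt m)=o(1)$, their variances tend to one, and their fourth moments are bounded. By Lemma B.1,
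$$\hat H=\frac1K\sum_kZ_kZ_k^T\to I\quad\text{in probability}.\tag{15}$$
Write $a=(1,-u_1,-u_2)$.

*Step 1: least squares.* Since $\sum_kZ_k=0$, the squared objective is proportional to $a^T\hat Ha+m(1-u_1-u_2)^2$. Its value at $(\frac12,\frac12)$ is $\frac32+o_P(1)$. Any minimizer therefore has $u_1+u_2=1+o_P(1)$ and $\|u\|^2\le\frac12+o_P(1)$, so it converges to $(\frac12,\frac12)$.

*Step 2: factorizing the posterior.* On $(u,x)\in(0,\infty)^2\times(0,\infty)^{2\times K}$, consider the density proportional to
$$\prod_k\prod_{s=0}^2x_{sk}^{F_{sk}}e^{-x_{sk}},\qquad x_{0k}=u_1x_{1k}+u_2x_{2k}.$$
Substitute $x_{l:}=t_l\varphi_{l:}$ and $u_l=t_0p_l/t_l$, where $p$ and the $\varphi_{l:}$ are probability vectors. The Jacobian is $t_0(t_1t_2)^{K-2}$. Thus $(p,\varphi)$ has exactly the flat-prior posterior law. It is independent of $t_0\sim\mathrm{Gamma}(n+2)$ and $t_1,t_2\sim\mathrm{Gamma}(n+K-1)$.

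Whatever the data, it follows that $\|u-p\|=O_P(n^{-1/2}+m^{-1})=o_P(m^{-1/2})$ under this law. So for some deterministic $\delta_n\to0$, the strip
$$\mathcal U=\{u\in(0,\infty)^2:\ \sqrt m\,|u_1+u_2-1|\le\delta_n\}$$
has probability tending to one. It suffices to locate $u$ within it.

Let $\psi_F$ be the density of $(\mathrm{Gamma}(F+1)-m)/\sqrt m$. The marginal density of $u$ is proportional to $\prod_kI_k(u)$, where
$$I_k(u)=\iint\psi_{F_{0k}}\big(u_1v_1+u_2v_2+\sqrt m(u_1+u_2-1)\big)\,\psi_{F_{1k}}(v_1)\,\psi_{F_{2k}}(v_2)\,dv_1dv_2 .$$

*Step 3: approximating the factors.* The standardized gamma density converges to the standard normal density, uniformly and in $L^1$, as its shape tends to infinity. Hence, uniformly over $u\in\mathcal U$ and over $Z_k$ in any bounded set,
$$\log I_k(u)=-\frac12\log(2\pi\|a\|^2)-\frac{(a\cdot Z_k)^2}{2\|a\|^2}+o(1).\tag{16}$$

To control unbounded $Z_k$, write $Z=(F-m)/\sqrt m$. Stirling's formula gives
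$$\psi_F(v)\asymp\sqrt{\frac m{1+F}}\;e^{-d(F,\,m+\sqrt m\,v)}\qquad(v>-\sqrt m).$$
Treating $F\ge m/2$ and $F<m/2$ separately shows that $|\log(m/(1+F))|\le C(1+Z^2)$. For $|v|\le3$ and large $m$, the inequality $d(F,x)\le(F-x)^2/x$ gives $d(F,m+\sqrt m\,v)\le C(1+Z^2)$. Bound $I_k$ above by $\sup\psi_{F_{0k}}$, and below by the integral over $|v_1|,|v_2|\le1$. This yields
$$\sup_{\mathcal U}|\log I_k|\le C(1+\|Z_k\|^2).$$
Since $\mathbb E\|Z_k\|^4\le C$, the supremum over $\mathcal U$ of the error in (16) tends to zero in mean, uniformly in $k$.

*Step 4: concentration.* Averaging (16) and using (15), we obtain, uniformly on $\mathcal U$,
$$\frac1K\sum_k\log I_k(u)=\text{const}-\frac12\log(1+\|u\|^2)+o_P(1).$$
The strip shrinks to the simplex, on which the right side is uniquely maximized at $(\frac12,\frac12)$. Every fixed neighborhood of this point contains a fraction of the area of $\mathcal U$ that is bounded away from zero. With probability tending to one, the part of $\mathcal U$ at distance more than $\varepsilon$ from this point therefore has mass at most $C_\varepsilon e^{-c_\varepsilon K}$. ∎

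**Proof of Proposition 3.4.** On the vectors with coordinate sum zero, define the norm $|u|_*=\max\{\sqrt{S(p^*+u)},R\|u\|\}$. If $|u|_*\le r$, then $p^*+u$ lies in the simplex, and (11) with Lemma B.2(b) gives $G(p^*+u)-G(p^*)\le C_1W$.

If the constant in the proposition is large enough, (12) gives $G(p^*+u)-G(p^*)\ge t+C_1W+|u|_*$ on the set in question. Its $Q$-probability is therefore at most
$$e^{-t}\,\frac{\int e^{-|u|_*}\,du}{\operatorname{vol}\{|u|_*\le r\}}=(L-1)!\,r^{1-L}e^{-t}.$$
This completes the proof. ∎
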